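# A Flow Formula for the Sample Cost of Response-Only Experiments with Finitely Many Candidate Mechanisms

Claude

*Autonomous unpublished manuscript*

Wang et al. (2020) study experiments that record only a response $Y$, after observational data have left finitely many candidates for each causal mechanism. Their cost analysis counts single-variable experiments on line and complete skeletons, under an interventional-faithfulness assumption. This paper drops that assumption, allows joint interventions, and counts samples. How many recorded values of $Y$ are needed to learn every joint causal effect on $Y$ within total variation $\varepsilon$?

The answer is governed by one number. Group the variables into *cells* $C$, with weights $r_C$ that measure their uncertainty, and let $f$ range over unit flows toward $Y$. Put

$$\Gamma=\max_f\Big(\sum_{C:\,r_C\ge2}(r_Cf_C)^{1/3}\Big)^3 .$$

We prove the following for $\varepsilon\le 1/80$.

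- Take any causal diagram with finitely many known candidates per mechanism and at least one manipulable root whose mechanism is known. Hidden confounders and non-manipulable variables are allowed. The minimax number of samples is $\Gamma/\varepsilon^2$, up to factors polylogarithmic in $\Gamma/\varepsilon$ (Theorem 1).
- In the setting of Wang et al., the observational distribution and the essential graph are known. The same formula holds for every essential graph, up to a further factor polynomial in the size of its largest chain component (Theorem 2).
- In both settings, this determines exactly which classes of graphs admit polynomially many samples (Corollary 1).

The upper bounds hold for arbitrary state spaces and need no faithfulness, but they do not bound computation. The graph-by-graph lower bounds use large finite state spaces.

Part A fixes the two settings, and Part B defines $\Gamma$. Part C describes the learning method. Part D contains the theorems, their proofs and the comparison with earlier work. Part E gives examples and limitations.

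## Part A: Preliminary

Let $\mathbf V$ be a finite set of variables with standard Borel state spaces, and let $Y\in\mathbf V$. A *mechanism* for $v$ consists of a parent set and a Markov kernel from the parents' values to the value of $v$. A *model* gives each variable a mechanism so that the resulting graph is acyclic.

Some variables other than $Y$ are *manipulable*. An *intervention* $a$ clamps any set of manipulable variables to chosen values, and $P_M^a$ is the resulting law of $Y$ in model $M$. Since only $Y$ is recorded, a hidden confounder is simply a non-manipulable variable.

To take one *sample*, a learner chooses $a$ and sees an independent draw from $P^a_{M^*}$, where $M^*$ is the true model. Its choices may be adaptive and random. Its output $(\hat P^a)_a$ is *$\varepsilon$-accurate* if

$$\sup_a \mathrm{TV}(\hat P^a,P^a_{M^*})\le\varepsilon .$$

**Setting 1 (diagrams).** A *diagram* $\mathcal D$ consists of a DAG $G$ in which every variable is an ancestor of $Y$, a set of manipulable variables, and integers $k_v\ge1$. An *instance* specifies the state spaces and, for each $v$, a list of $k_v$ candidate mechanisms with parents $\mathrm{Pa}_G(v)$. Repeats are allowed. The true model takes one candidate from each list. A *treatment* is a manipulable root with $k_v=1$.

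**Setting 2 (essential graphs).** An essential graph $\mathcal E$ is given, and every variable except $Y$ is manipulable. An *instance* is a distribution $P$ with a positive density that factorizes according to the DAGs of $\mathcal E$, together with fixed versions of its conditionals. The true model is one of these DAGs, with mechanisms $P(v\mid \mathrm{Pa}(v))$.

The learner knows the instance. Let $N(\mathcal D,\varepsilon)$ be the least $N$ such that every instance has a learner that takes at most $N$ samples and is $\varepsilon$-accurate with probability at least $9/10$, whichever candidate model is true. Define $N(\mathcal E,\varepsilon)$ in the same way.

We use three standard facts. For the first two, see Andersson et al. (1997) and He & Geng (2008). The third follows from maximum cardinality search (Tarjan & Yannakakis, 1984).

- **(F1)** An essential graph is a chain graph with chordal chain components. Its DAGs are obtained by orienting each component independently, without cycles or v-structures.
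- **(F2)** A variable with a directed edge into a chain component has a directed edge to every variable of that component.
- **(F3)** A chordal graph on $s$ vertices has at most $s$ maximal cliques. Any ordering of a clique extends to an ordering of all vertices in which the earlier neighbors of each vertex form a clique. The same continuation works for every ordering of that clique.

Logarithms are to base 2 unless written $\ln$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## Part B: Cells and the Flow Index

A learner can replace part of a system by a simulation if it can clamp everything that this part sends to the rest. Cells are pieces between which such a replacement can stop.

**Definition 1 (Cells).** In Setting 1, add to $G$ the reverse of every edge that leaves a non-manipulable variable. The cells are the strongly connected components of the result, and $r_C=\prod_{v\in C}k_v$.

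In Setting 2, the cells are the chain component of $Y$ and the components from which it can be reached. The other variables are never ancestors of $Y$, so we discard them. We set $r_C=1$ if $|C|=1$. Otherwise $r_C=2^{\omega(C)}$, where $\omega(C)$ is the size of a largest clique of $C$.

Contracting the cells gives an acyclic *cell graph*. A *route* is a directed path in this graph that ends at the cell of $Y$. A cell is *uncertain* if $r_C\ge2$. Let $m$ be the number of uncertain cells. If $m=0$, no samples are needed, so we assume $m\ge1$ throughout.

**Definition 2 (Flow index).** For a probability distribution on routes, let $f_C$ be the probability that the route visits $C$. The flow index is

$$\Gamma=\max_f\Phi(f)^3,\qquad \Phi(f)=\sum_{C\text{ uncertain}}(r_Cf_C)^{1/3}.$$

For example, $m$ cells of weight 2 in series have $\Gamma=2m^3$. The same cells in parallel have $\Gamma=2m^2$.

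**Lemma 1.** *Let $r_{\max}$ be the largest weight, and let $d$ be the largest number of uncertain cells on a route.*

*(a) $\max(r_{\max},2m^2)\le\Gamma\le r_{\max}m^2d$.*

*(b) There are positive numbers $x_C,\lambda_C$, indexed by the uncertain cells, such that*

$$\sum_C\lambda_C=1,\qquad \sum_{C\in R}x_C\le1\ \text{ for every route }R,\qquad r_C=\Gamma x_C\lambda_C^2 .$$

*Proof.* (a) A single route through $C$ gives $\Gamma\ge r_C$. Choosing an uncertain cell uniformly, and then a route through it, gives $f_C\ge1/m$ for all $C$. Hence $\Gamma\ge2m^2$. The upper bound follows from Hölder's inequality and $\sum_Cf_C\le d$.

(b) Let $f$ be a maximizer and write $\Phi=\Phi(f)$. Every $f_C$ is positive. Otherwise, mixing in a route through $C$ with weight $t$ would gain order $t^{1/3}$ and lose only order $t$. The derivative of $\Phi$ in the direction of any route $R$ is nonpositive, which says that

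$$\sum_{C\in R}r_C^{1/3}f_C^{-2/3}\le\Phi .$$

Take $x_C=r_C^{1/3}f_C^{-2/3}/\Phi$ and $\lambda_C=(r_Cf_C)^{1/3}/\Phi$. □

## Part C: The Estimation of Mechanism Errors

We describe the method in a form that covers both settings. A *modular family* is a known set of models, containing $M^*$, with the following structure. The variables are partitioned into *units*. Each unit $U$ has a list of $r_U$ *modules*, and a module gives a mechanism to every variable of $U$. Each model in the family chooses one module per unit and satisfies two conditions:

1. The graph $G_M$ obtained from $M$ by contracting the units is acyclic.
2. Every variable other than $Y$ that has a child in another unit is manipulable.

Call $U$ uncertain if $r_U\ge2$. Suppose we have positive numbers $x_U,\lambda_U$ for the uncertain units, and a number $\Lambda$, such that

$$\sum_U\lambda_U\le1,\qquad \sum_{U\in R}x_U\le1\ \text{ for every directed path $R$ of every }G_M,\qquad r_U\le\Lambda x_U\lambda_U^2. \tag{1}$$

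**Hybrid experiments.** Fix a model $M$ in the family, an intervention $a$, and an event $E$ for $Y$. A set $D$ of uncertain units is *closed* if it contains all uncertain $G_M$-ancestors of its members. Let $\bar D$ be the union of the units in $D$ and all their $G_M$-ancestors.

The *hybrid experiment* for a closed set $D$ first simulates $M$ under $a$ on $\bar D$. If $Y\in\bar D$, it returns the simulated response. Otherwise it applies $a$ to the real system, also clamps the manipulable variables of $\bar D$ to their simulated values, and returns the real response. It costs at most one sample.

**Testing many units at once.** Let $\alpha_U$ be the largest sum of $x$ over the uncertain units preceding $U$ on a directed path of $G_M$. For $t\in[0,1]$, define

$$q_U(t)=\begin{cases}0,&t\le\alpha_U,\\ \sin^2\!\big(\tfrac{\pi(t-\alpha_U)}{2x_U}\big),&\alpha_U<t<\alpha_U+x_U,\\ 1,&t\ge\alpha_U+x_U.\end{cases}$$

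A *trial* draws $t$ uniformly and then draws independent bits $\sigma_U\sim\mathrm{Bernoulli}(q_U(t))$. It runs the hybrid experiment for $D=\{U:\sigma_U=1\}$. From the single response it computes, for every uncertain unit,

$$\xi_U=\mathbf 1[Y\in E]\;\frac{q_U'(t)\,(\sigma_U-q_U(t))}{q_U(t)(1-q_U(t))},$$

with $\xi_U=0$ when $q_U(t)\in\{0,1\}$. Put $\Delta_U=\mathbb E\,\xi_U$.

This combines the standard hybrid argument with the multilinear extension of Owen (1972). The path constraints on $x$ define the chain polytope of Stanley (1986), which Kahn & Kim (1995) used to study sorting.

**The algorithm.** Given $\varepsilon,\delta\in(0,1)$, set

$$n_*=\frac{256\pi^2\Lambda}{\varepsilon^2},\qquad J=1+\lfloor\log n_*\rfloor,\qquad \theta=\frac1{2Jn_*}.$$

Let $\nu$ be the least odd integer that is at least $8\ln(2J\Lambda^2/\delta)$. A model *survives* if none of its modules has been deleted. Repeat the following round.

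1. Look for surviving models $M,M'$, an intervention $a$ and an event $E$ with $|P_M^a(E)-P_{M'}^a(E)|>\varepsilon$. If there are none, output the laws of any surviving model.
2. For $n=1,2,4,\dots\le n_*$, do the following for each of $M$ and $M'$. Run $\nu$ fresh groups of $n$ trials, and let $\hat\Delta_U$ be the median of the group means of $\xi_U$. *Flag* $U$ if $|\hat\Delta_U|>2\pi/\sqrt{x_Un}$.
3. As soon as the units flagged for one of the two models at the current $n$ satisfy $\sum\lambda_U/r_U\ge\theta n$, delete that model's modules at those units and end the round.

If no model survives, or if a round exhausts the values of $n$, halt with an arbitrary output.

## Part D: Theoretical Guarantee

Part D.1 analyzes the algorithm. Part D.2 supplies two tools for lower bounds, and Part D.3 proves the main theorems.

### D.1: Proof about the method

For a closed set $D$, let $M_D$ use the modules of $M$ on $D$ and those of $M^*$ elsewhere.

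**Lemma 2.** *The model $M_D$ is acyclic, and the hybrid experiment for $D$ returns a draw from $P^a_{M_D}$.*

*Proof.* The uncertain units in $\bar D$ are exactly those of $D$. So $M_D$ agrees with $M$ on $\bar D$, and no variable of $\bar D$ has an $M_D$-parent outside $\bar D$. Outside $\bar D$, it agrees with $M^*$. Hence $M_D$ is acyclic, and the simulation has the law of $M_D$ on $\bar D$. This settles the case $Y\in\bar D$.

Suppose $Y\notin\bar D$. By condition 2 for $M^*$, every variable of $\bar D$ with a true child outside $\bar D$ is clamped. Given the simulated values, the remaining variables are therefore generated exactly as in $M_D$. □

**Lemma 3.** *The set $D$ in a trial is closed almost surely, and:*

*(a) $\sum_U\Delta_U=P_M^a(E)-P_{M^*}^a(E)$;*

*(b) $\Delta_U=0$ if $M$ has the true module at $U$;*

*(c) $|\Delta_U|\le1$ and $\mathbb E\,\xi_U^2\le\pi^2/x_U$.*

*Proof.* If $U$ is a proper ancestor of $U'$, then $\alpha_U+x_U\le\alpha_{U'}$. Thus $q_{U'}(t)>0$ implies $q_U(t)=1$, and $D$ is closed. By (1), we also have $q_U(0)=0$ and $q_U(1)=1$.

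Put $u(D)=P^a_{M_D}(E)$ for closed $D$, and $u(D)=0$ otherwise. Let $\bar u$ be the multilinear extension of $u$. Conditioning on $t$ and applying Lemma 2 gives

$$\Delta_U=\int_0^1q_U'(t)\,\partial_U\bar u(q(t))\,\mathrm dt .$$

Summing over $U$ gives (a) by the chain rule.

When $0<q_U(t)<1$, the derivative $\partial_U\bar u(q(t))$ is an average of differences $u(D\cup\{U\})-u(D)$ in which both sets are closed. These differences lie in $[-1,1]$, and they vanish if $M$ has the true module at $U$. This gives (b) and $|\Delta_U|\le1$. Finally,

$$\mathbb E\,\xi_U^2\le\int_{\alpha_U}^{\alpha_U+x_U}\frac{q_U'(t)^2}{q_U(t)(1-q_U(t))}\,\mathrm dt=x_U\cdot\frac{\pi^2}{x_U^2}.\qquad\square$$

**Proposition 1.** *Under (1), the algorithm takes $O\big(\Lambda\varepsilon^{-2}\log^2(\Lambda/(\varepsilon\delta))\big)$ samples and is $\varepsilon$-accurate with probability at least $1-\delta$.*

*Proof.* **Cost.** Give each module of $U$ the weight $\lambda_U/r_U$. The total weight is at most 1. A round that ends at stage $n$ uses at most $4\nu n$ samples and deletes weight at least $\theta n$. Completed rounds therefore use at most $4\nu/\theta$ samples in total. An uncompleted round uses at most $4\nu n_*\le4\nu/\theta$. The total is at most $16\nu Jn_*$, as claimed.

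**The true model survives.** By (1), $\sum_Ur_U\le\Lambda$, where the sum is over uncertain units. So there are at most $\Lambda$ rounds and at most $\Lambda$ uncertain units. By Chebyshev's and Hoeffding's inequalities, conditionally on the past, each estimate satisfies

$$|\hat\Delta_U-\Delta_U|\le 2\pi/\sqrt{x_Un} \tag{2}$$

except with probability $e^{-\nu/8}$. There are at most $2J\Lambda^2$ estimates, so all of them satisfy (2) with probability at least $1-\delta$. Assume that they do. By Lemma 3(b), no true module is flagged. Hence $M^*$ survives, and an output in step 1 is $\varepsilon$-accurate.

**Every round is completed.** One of $M,M'$ mispredicts $P^a_{M^*}(E)$ by more than $\varepsilon/2$. For that model, let

$$\mathcal U=\{U:|\Delta_U|\ge\varepsilon\lambda_U/4\}.$$

Lemma 3(a) gives $\sum_{U\in\mathcal U}|\Delta_U|>\varepsilon/4$. For $U\in\mathcal U$, let $n_U$ be the least power of two exceeding $16\pi^2/(x_U\Delta_U^2)$. Using (1) and $r_U\ge2$,

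$$1\le n_U\le\frac{32\pi^2}{x_U\Delta_U^2}\le\frac{512\pi^2}{\varepsilon^2x_U\lambda_U^2}\le n_* .$$

By (2), the unit $U$ is flagged at stage $n_U$ if that stage is reached. Moreover,

$$\sum_{U\in\mathcal U}\frac{\lambda_U}{r_Un_U}\ \ge\ \sum_{U\in\mathcal U}\frac{\Delta_U^2}{32\pi^2\Lambda\lambda_U}\ \ge\ \frac{(\varepsilon/4)^2}{32\pi^2\Lambda}\ =\ J\theta .$$

There are $J$ stages. So some stage $n$ has $\sum_{U\in\mathcal U:\,n_U=n}\lambda_U/r_U\ge\theta n$, and the round ends at that stage or earlier. □

### D.2: Proof about the lower-bound tools

We first round an optimal flow to a collection of routes. Write $\ell=\log\Gamma\ge1$.

**Lemma 4.** *There are a power of two $r\ge2$, a list of $w\ge1$ routes, and $c\ge1$ selected cells with the following properties. Each selected cell has $r\le r_C<2r$ and lies on exactly one route of the list, and*

$$rc^3/w=\Omega(\Gamma/\ell^6).$$

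*Proof.* Take an optimal $f$. Since $r_C\le\Gamma$, the cells with $f_C\le(2m)^{-3}$ contribute at most $\Gamma^{1/3}/2$ to $\Phi(f)$. Group the other uncertain cells by the powers of two $r,w$ for which $r\le r_C<2r$ and $1/(2w)<f_C\le1/w$.

By Lemma 1(a), there are $O(\ell^2)$ groups. Some group, of size $c_0$, therefore satisfies

$$c_0(2r/w)^{1/3}=\Omega(\Gamma^{1/3}/\ell^2).$$

Draw $w$ independent routes from the optimal distribution. A cell of this group lies on exactly one of them with probability $wf_C(1-f_C)^{w-1}\ge1/(2e)$. So some outcome has at least $c_0/(2e)$ such cells. □

The hard instances consist of many combination locks, each of which adds a little to the mean response when it is opened. The next proof adapts the change-of-measure argument of Auer et al. (2002).

**Lemma 5.** *Let $\gamma=20\varepsilon\le1/4$. Let $z=(z_1,\dots,z_B)$ range over a product of finite sets, each of size at least 2. Consider functions*

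$$\mu_z(a)=\mu_0(a)+\frac\gamma B\sum_{j=1}^BI_j(a,z_j),\qquad I_j\in\{0,1\},\qquad \tfrac12\le\mu_0(a)\le\mu_z(a)\le\tfrac34,$$

*with two properties:*

*(i) For every $a$, $\sum_jp_j(a)\le\beta$, where $p_j(a)$ is the probability that $I_j(a,z_j)=1$ for uniform $z_j$.*

*(ii) For every guess $g$ of $z$, some intervention $a_g$ has $\mu_0(a_g)=1/2$ and $I_j(a_g,z_j)=\mathbf 1[g_j=z_j]$ for all $j$.*

*Put $N_0=3B^3/(128^2\gamma^2\beta)$. Suppose an instance has a binary response and candidate models $M_z$ whose mean responses are within $\zeta=\min(\varepsilon/4,\,1/(10N_0))$ of $\mu_z(a)$ for all $a$. Then every learner that is $\varepsilon$-accurate with probability $9/10$ needs more than $N_0$ samples.*

*Proof.* Suppose $N\le N_0$ samples suffice. Let $\hat g$ maximize the estimated mean response to $a_g$. If the estimates are $\varepsilon$-accurate, then

$$\mu_z(a_z)-\mu_z(a_{\hat g})\le2\varepsilon+2\zeta\le\gamma/8,$$

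so $\hat g$ has at least $7B/8$ correct coordinates.

Now feed the learner Bernoulli responses with the exact means $\mu_z$. By coupling, its success probability falls by at most $N\zeta\le1/10$. For uniform $z$, the expected fraction of correct coordinates is thus at least $(4/5)(7/8)=7/10$.

Put $\tau=8\beta N/B$. By (i), in every run at most $B/8$ indices $j$ have $\sum_tp_j(a_t)>\tau$, where $a_t$ is the $t$-th intervention. For each $j$, consider the learner that aborts just before this sum would exceed $\tau$.

Fix the coordinates other than $z_j$. Let $\mathbb P_{z_j}$ be the law of this learner's run, and let $\mathbb Q$ be its law when the $j$-th term is omitted from $\mu_z$. The law $\mathbb Q$ does not depend on $z_j$. Under it, the learner guesses a uniform $z_j$ with probability at most $1/2$.

For means $p,q\in[1/2,3/4]$, the Bernoulli divergence is at most $\frac{16}3(p-q)^2$. The chain rule gives

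$$\mathbb E_{z_j}\mathrm{KL}(\mathbb Q\,\|\,\mathbb P_{z_j})\le\frac{16\gamma^2}{3B^2}\,\mathbb E_{\mathbb Q}\sum_tp_j(a_t)\le\frac{16\gamma^2\tau}{3B^2}\le\frac1{128}.$$

By Pinsker's and Jensen's inequalities, the aborting learner guesses $z_j$ with probability at most $1/2+1/16$. The original learner's expected fraction of correct coordinates is therefore at most $1/2+1/16+1/8<7/10$, a contradiction. □

### D.3: Proof about the sample cost

**Theorem 1.** *For every diagram $\mathcal D$ with a treatment and an uncertain cell, and every $0<\varepsilon\le1/80$,*

$$\Omega\Big(\frac{\Gamma}{\varepsilon^2\log^9\Gamma}\Big)\ \le\ N(\mathcal D,\varepsilon)\ \le\ O\Big(\frac{\Gamma}{\varepsilon^2}\log^2\frac\Gamma\varepsilon\Big).$$

*The upper bound does not need a treatment. The lower bound holds with finite state spaces, whose sizes depend on $\mathcal D$ and $\varepsilon$, and with a binary response.*

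*Proof.* Take the cells as units. An edge leaving a non-manipulable variable stays inside its cell, so the candidate models form a modular family. Every directed path of cells extends to a route, so Lemma 1(b) gives (1) with $\Lambda=\Gamma$. Proposition 1 proves the upper bound. We turn to the lower bound.

**Keys.** Apply Lemma 4. List the selected cells route by route, following each route in order. Put

$$L=1+\lceil\log c\rceil\le c,\qquad B=\lfloor c/L\rfloor\ge c/(2L).$$

Cut the first $BL$ cells of the list into $B$ consecutive *blocks* of length $L$. In each of these cells, choose $r$ combinations of candidate indices. The key $z_j$ specifies one chosen combination for each cell of block $j$, so it has $r^L$ values. In $M_z$, all other variables use their first candidate.

**Mechanisms.** Let $T$ be a treatment and let $Q$ be a large integer. The value of each $v\ne Y$ is a triple

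$$(\text{label},\ \text{tag},\ \text{values of all parents of }v).$$

The $i$-th candidate of $v$ writes the label $i$, draws a fresh uniform tag from $\{1,\dots,Q\}$, and copies its parents' values. The labels of $T$ are instead the guesses $g=(g_1,\dots,g_B)$, and its mechanism writes a fixed default guess.

The parents of $Y$ then hold one record of $v$ for each directed path from $v$ to $Y$. Call their values *coherent* if, for each $v\ne Y$, all records of $v$ have the same label and tag. If they are incoherent, $Y$ is a fair bit. If they are coherent, $Y$ reads all the labels, using its own candidate index as its own label. It is then Bernoulli with mean

$$\frac12+\frac\gamma B\,\#\{j:\text{ the labels of block $j$ agree with }g_j\},$$

where $g$ is the label of $T$ and $\gamma=20\varepsilon$.

**The effect of an intervention.** Let $a$ clamp the set $S$. Let $A$ consist of the variables that have a directed path to $Y$ containing no variable of $S$, and put $D=\mathbf V\setminus A$. Every edge from $D$ to $A$ starts in $S$. A record carried along a path that meets $D$ is therefore a constant determined by $a$.

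Suppose some edge goes from $u\in A$ into $D$. Then one record of $u$ is constant, while another carries its fresh tag. Coherence has probability at most $1/Q$, so the mean response is within $1/Q$ of $1/2$. We take $\mu_0(a)=1/2$ and all $I_j=0$.

Suppose instead that no edge goes from $A$ into $D$. No reversed edge of Definition 1 does so either, because $S$ is manipulable. Hence $D$ is a union of cells and is closed under ancestors. All records of $A$ are true, and all records of $D$ are constants. In particular, $a$ determines whether the records are coherent and, if so, which guess is read.

If the records are incoherent, the mean is $1/2$. If they are coherent, absorb the blocks contained in $D$ into $\mu_0(a)$. For every other block, let $I_j$ indicate agreement with $g_j$.

The set $D$ meets each route in an initial segment. Membership in $D$ thus changes at most $2w-1$ times along our list, so $D$ splits at most $2w$ blocks. A split block contains a whole cell with true labels, so it has $p_j(a)\le1/r$. A block disjoint from $D$ has $p_j(a)\le r^{-L}$. Since $r^{L-1}\ge B$, property (i) of Lemma 5 holds with $\beta=3w/r$.

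Clamping only $T$, with label $g$, gives property (ii). Take $Q\ge1/\zeta$. Since $L=O(\ell)$, Lemmas 5 and 4 give

$$N(\mathcal D,\varepsilon)=\Omega\Big(\frac{rc^3}{wL^3\varepsilon^2}\Big)=\Omega\Big(\frac{\Gamma}{\varepsilon^2\ell^9}\Big).\qquad\square$$

In Setting 2, all candidates must share one observational distribution. The keys must therefore be hidden in the orientations of edges.

**Theorem 2.** *Let $\mathcal E$ be an essential graph with an uncertain cell, and let $s$ be the largest number of variables in a cell. For every $0<\varepsilon\le1/80$,*

$$\Omega\Big(\frac{\Gamma}{\varepsilon^2\log^{10}\Gamma}\Big)\ \le\ N(\mathcal E,\varepsilon)\ \le\ O\Big(\frac{s^4\,\Gamma}{\varepsilon^2}\log^2\frac{s\Gamma}\varepsilon\Big).$$

*The lower bound holds with a binary response and a positive, faithful distribution on sufficiently large finite state spaces.*

*Proof.* For the upper bound, take single variables as units. A module of $v\in C$ is a possible parent set with its conditional distribution. By (F1) and (F2), this parent set consists of the common outside parents of $C$ and a clique in $C$. So $r_v\le|C|\,2^{\omega(C)}$ by (F3), and $r_v=1$ if $|C|=1$.

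Put $x_v=x_C/|C|$ and $\lambda_v=\lambda_C/|C|$. A directed path in a candidate DAG follows a directed path of cells, so (1) holds with $\Lambda=s^4\Gamma$. Proposition 1 applies.

For the lower bound, apply Lemma 4. All selected cells have the same clique number $\omega\ge2$, and $r=2^\omega$. Put $h=\omega-1$. We postpone the case $c=h=1$.

**Lanes and switches.** We turn each of the $w$ routes into a path of variables, called a *lane*. In each cell of the route, choose an *exit* with an edge into the next cell. In the last cell, the exit is $Y$. In an unselected cell, the lane uses only the exit.

In a selected cell $C$, fix a maximum clique $K_C$. The lane uses a shortest path in $C$ from $K_C$ to the exit. Call its first variable $v_C$. By (F2), these pieces join into a path. The $h$ variables of $K_C\setminus\{v_C\}$ are the *switches* of $C$. They lie on no lane, because only one route of the list visits $C$.

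For any subset of the switches, order $K_C$ with that subset first, then $v_C$, then the remaining switches. Extend this order to $C$ by (F3), always with the same continuation. By (F1), every combination of these choices, with fixed orientations of the other components, gives a DAG of $\mathcal E$. The shortest path from $v_C$ is induced and its first edge points away from $K_C$. As there are no v-structures inside $C$, the whole path is directed toward the exit.

**Keys.** List the selected cells route by route, following each route in order. If $h\ge2$, a *digit* is the set of switches of one cell. If $h=1$, pair consecutive cells and let a digit be the two switches of a pair. There are $c'\ge c/3$ digits, each with $h'=\max(h,2)$ switches.

A *value* of a digit is a subset of $\lceil h'/2\rceil$ of its switches. The number of values is

$$\rho=\binom{h'}{\lceil h'/2\rceil}\ge\max\Big(2,\frac{r}{2\omega}\Big).$$

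Form $B=\lfloor c'/L\rfloor$ consecutive blocks of $L=1+\lceil\log c'\rceil$ digits, and treat leftover cells as unselected. A *codeword* of a block is a union of one value from each of its digits. The key $z_j$ is a codeword of block $j$. The DAG $G_z$ places exactly the switches of the keys before their variables $v_C$.

**The distribution.** Let $G_0$ place every switch before its $v_C$. Define mechanisms on $G_0$ as follows.

- A switch takes values among the codewords of its block and a symbol $\bot$. Its mechanism outputs $\bot$.
- A lane variable other than $Y$ stores a fair bit and the values of its immediate predecessors on the lanes. The variable $v_C$ also stores copies of its switches.
- The response reads these copies along the lane of $C$, or directly if $v_C=Y$. Block $j$ *matches* if, for some codeword $g_j$, every switch in $g_j$ is read as having the value $g_j$. The response is Bernoulli with mean $1/2+(\gamma/B)\cdot\#\{\text{matching blocks}\}$.
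- All other variables are independent fair bits.

Mix each mechanism with the uniform distribution, with weight $\eta>0$. This gives a positive distribution $P_\eta$ that factorizes according to $G_0$, and hence according to every $G_z$.

The switches of $C$ are independent of each other and of the outside parents of $C$. In $G_z$, the mechanism of $v_C$ therefore averages over the switches placed after it, and reads each as $\bot$ with probability tending to 1 as $\eta\to0$. No lane mechanism depends on those later switches. The other lane variables and the earlier switches keep their mechanisms. We now describe the limiting means $\mu_z(a)$.

**The effect of an intervention.** Call a selected cell *overwritten* if $a$ clamps a variable on its lane at or after $v_C$. For such a cell, the values read by $Y$ are constants determined by $a$. In any other cell, a switch is read as its clamped value if it is clamped and belongs to the key. Otherwise it is read as $\bot$.

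Overwritten cells form an initial segment of each lane, so at most $2w$ blocks are partly overwritten. Absorb the fully overwritten blocks into $\mu_0(a)$, and let $I_j$ indicate a match for every other block.

Each switch can be read as at most one codeword, and $a$ determines which. Distinct codewords that could produce a match under $a$ are therefore disjoint. Each contains at least half of the block's switches, so there are at most two of them.

In a block with no overwritten cell, a match through $g_j$ requires $g_j\subseteq z_j$, and hence $g_j=z_j$. Thus $p_j(a)\le2\rho^{-L}$.

A partly overwritten block has $p_j(a)\le2/\rho$. For $h\ge2$, this is because one whole digit must be guessed correctly. For $h=1$, it holds because $\rho=2$.

Since $\rho^{L-1}\ge B$, property (i) holds with $\beta=6w/\rho$. Clamping every switch of block $j$ to $g_j$, for all $j$, gives property (ii).

**Faithfulness and conclusion.** There are finitely many interventions and keys. Choose $\eta$ so that all mean responses are within $\zeta/2$ of their limits. For a fixed DAG on finite state spaces of size at least 2, the unfaithful parameters have Lebesgue measure zero (Meek, 1995). The effects in each $G_z$ are continuous functions of a positive distribution. So we can perturb $P_\eta$ to a positive distribution faithful to $G_0$ while keeping all errors below $\zeta$.

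Since $\omega\le\ell$, Lemmas 5 and 4 give

$$N(\mathcal E,\varepsilon)=\Omega\Big(\frac{rc^3}{\omega wL^3\varepsilon^2}\Big)=\Omega\Big(\frac\Gamma{\varepsilon^2\ell^{10}}\Big).$$

If $c=h=1$, then $rc^3/w\le4$, so it suffices to prove $\Omega(\varepsilon^{-2})$. Use the same construction with one binary switch, and raise the mean by $\gamma$ when the switch is read as different from $\bot$. In the limit, the two orientations differ in mean by $\gamma$ under one intervention and by at most $\gamma$ under all. An accurate learner must distinguish them, and each sample contributes divergence $O(\gamma^2)$. Pinsker's inequality and the same perturbation finish the proof. □

**Corollary 1.** *Fix $0<\varepsilon\le1/80$.*

*(a) A class of diagrams with treatments has sample cost polynomial in $|\mathbf V|$ if and only if its cell weights are polynomially bounded. When all $k_v\le2$, this means that each cell contains $O(\log|\mathbf V|)$ variables with two candidates.*

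*(b) A class of essential graphs has sample cost polynomial in $|\mathbf V|$ if and only if the cliques within its cells have size $O(\log|\mathbf V|)$.*

*Proof.* Combine the two theorems with $r_{\max}\le\Gamma\le r_{\max}|\mathbf V|^3$. □

We now compare these results with earlier work. On a complete skeleton with $p+1$ variables in random order, Wang et al. (2020) show that about $5p/6$ single-variable experiments suffice on average under interventional-faithfulness. Here $\Gamma=2^{p+1}$. By Theorem 2, the worst-case number of samples for all joint effects is $2^p/\varepsilon^2$, up to factors polynomial in $p$ and $\log(1/\varepsilon)$. Wang & Zhou (2021) extend response-only identification to latent variables.

When all variables are recorded, Acharya et al. (2018) learn all interventional distributions with polynomially many samples, for known graphs with bounded alphabets, degrees and confounded components. Feng et al. (2023) prove a lower bound of order $p/\varepsilon^2$ for choosing the best single-variable intervention, given the essential graph and the observational distribution.

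The closest work with a single observed output concerns value injection queries. Angluin, Aspnes, Chen & Wu (2009) learn deterministic circuits by discarding refuted candidate gates, and our outer loop shares that idea. Angluin, Aspnes, Chen, Eisenstat & Reyzin (2009) learn Boolean probabilistic circuits of constant fan-in and logarithmic depth in polynomial time, without being given the graph. We know of no earlier graph-by-graph minimax rate for learning all joint effects from the response alone.

## Part E: Supplement to the Theorems

Table 1 evaluates the formula on several diagrams. Each has a treatment $T\to Y$ and $m$ manipulable variables with two candidates each. All other mechanisms are known.

*Table 1. The flow index of some diagrams.*

| Arrangement of the $m$ variables | $\Gamma$ |
|---|---|
| Parallel parents of $Y$ | $2m^2$ |
| Disjoint paths to $Y$, each with $d$ of the variables | $2m^2d$ |
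| One path to $Y$ | $2m^3$ |
| Parallel parents of $Y$ with one hidden common cause | $2^m$ |
| A path $V_1\to\dots\to V_m\to Y$, with $m\ge4$ even and a hidden cause for each pair $(V_{2i-1},V_{2i+2})$ | $2^m$ |

In the last row, every confounded component has at most two variables, yet the whole path lies in one cell. Small confounded components therefore do not guarantee polynomial cost when only the response is recorded.

The cubic rate does not depend on large state spaces.

**Proposition 2.** *Consider the diagram $W_1\to\dots\to W_m\to Y$ with treatments $T_t\to W_t$, where each $W_t$ is manipulable and has two candidates. For $0<\varepsilon\le1/80$, there is an instance with at most four states per variable that requires $\Omega\big(m^3/(\varepsilon^2\log^3(2m))\big)$ samples.*

*Proof.* Form $B=\lfloor m/L\rfloor$ consecutive blocks of length $L=1+\lceil\log m\rceil$. Leftover variables copy their predecessors. Each $T_t$ is binary with natural value 0, and $W_t=(R_t,O_t)$ is a pair of bits.

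Candidate $i\in\{0,1\}$ sets $O_t=O_{t-1}\mathbf 1[T_t=i]$, reading $O_{t-1}$ as 1 at the start of a block. It sets $R_t=R_{t-1}$, with $R_0=0$. The exception is the end of block $j$, where it sets $R_t=O_t$ with probability $1/j$. The response is Bernoulli with mean $1/2+\gamma R_m$.

Let $z_j$ be the candidate indices in block $j$. Each block that ends after the last clamped $W_t$ supplies $R_m$ with probability exactly $1/B$. For such a block, let $I_j$ be its final $O$-bit, and put $I_j=0$ for the others. The clamped $R$-bit contributes only to $\mu_0(a)$.

At most one block is cut by the last clamp, and every later block has $p_j(a)=2^{-L}$. So property (i) of Lemma 5 holds with $\beta=2$. Clamping only the treatments gives property (ii). □

Three limitations remain. The algorithm may clamp many variables at once, and its search for two disagreeing models may take exponential time. For fixed small alphabets, the upper bounds still hold, but we do not claim that they are tight on every graph. Finally, the factor $s^4$ in Theorem 2 leaves the exact polynomial rate open for large, sparse chain components.
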